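# Fermat Graph Laplacians: Pointwise Consistency and the Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Laplacians built from sample Fermat distances are known to converge spectrally. Their pointwise consistency has remained open, because each edge is the outcome of a shortest path problem on the sample. We prove pointwise consistency and identify the bandwidth at which it breaks down. For $n$ samples from a smooth density on a closed manifold of dimension $m\ge6$, the Fermat random walk Laplacian with bandwidth $h\to0$ is pointwise consistent if and only if $nh^{2m}\to\infty$, that is, if and only if vertices have many more than $\sqrt n$ neighbors. This condition is necessary in every dimension $m\ge2$, whereas Euclidean graphs require only $nh^{m+2}\to\infty$. In every dimension the critical bandwidth is $n^{-a_c}$, where $a_c$ is an explicit function of the fluctuation exponent of Euclidean first-passage percolation and equals $1/(2m)$ for $m\ge5$. For larger polynomial bandwidths the convergence is uniform over the sample, holds for all degree normalizations, and extends to the associated diffusions. The proofs show that the error is governed by the barycenter of a first-passage ball, whose fluctuation exponent we compute.

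## 1 Introduction

A graph Laplacian on a point cloud is *pointwise consistent* if, applied to a smooth function and evaluated at a data point, it approximates a differential operator. This property identifies the drift and diffusivity of the random walk on the data (Coifman and Lafon, 2006; Ting et al., 2010), and it is the usual input to maximum principle arguments. For Euclidean proximity graphs with $n$ points, bandwidth $h\to0$ and intrinsic dimension $m$, it holds when $nh^{m+2}\to\infty$ (Singer, 2006; Hein et al., 2007). The theory extends to smooth deterministic dissimilarities (Xu, 2026). In all these settings the Laplacian at a point is built from sums of independent terms.

*Fermat distances* are shortest path distances in which a hop costs the $p$-th power of its length. They converge to a density-weighted geodesic distance (Hwang et al., 2016; Groisman et al., 2022; Fernández et al., 2023), and they are used to balance density against geometry in clustering (Little et al., 2022). García Trillos, Little, McKenzie and Murphy (2023) proved spectral convergence of the resulting graph Laplacians at bandwidths of order $n^{-1/(3m)+\epsilon}$. They posed pointwise consistency as an open problem, noting that without it the methods of Calder and García Trillos (2022) are unavailable.

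Their metric approximation does not decide the question. The Laplacian divides differences of order $h$ by $h^2$, so a relative error of order $h$ in the distances can change it by order one. Nor can one expect a sharp answer from better bounds on individual distances, since the errors in different directions partly cancel. The problem is to measure that cancellation.

Our tools come from first-passage percolation. The only fluctuation estimate we import is that of Howard and Newman (2001). We use the straightness argument of Newman (1995) and of Howard and Newman, and the principle that averaging passage times reduces influences, due to Benjamini et al. (2003). Continuity in the endpoints and the slab argument of Appendix C follow ideas of Basu et al. (2023), who work in the plane, and of Armstrong and Bou-Rabee (2026), who treat bounded random Riemannian metrics. Our control of the edge of a ball is related to the boundary estimates of Damron et al. (2018). Centers of mass of growing clusters have been studied in physics, where weaker fluctuations in high dimensions were anticipated (Escudero, 2009).

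### 1.1 Summary of Contributions

First, we prove that the Fermat graph Laplacian is pointwise consistent, with a rate, for every $p>1$ and $m\ge2$. The admissible bandwidths go below $n^{-1/(3m)}$ in every dimension.

Second, we prove matching lower bounds. They give the critical bandwidth exponent in all dimensions, and a necessary and sufficient condition for $m\ge6$. For $m\le4$ the exponent is expressed through the fluctuation exponent $\chi$, whose value we do not determine. For $m\ge3$, Fermat graphs need polynomially more neighbors than Euclidean graphs.

Third, we obtain uniform convergence for the whole family of degree-normalized Fermat Laplacians and for the diffusions they generate.

#### 1.1.1 Outline of Paper

Section 2 contains background and Section 3 the main results. Section 4 studies the barycenter of a Fermat ball in flat space. Section 5 transfers this analysis to manifolds and proves the main results. Section 6 concludes. The appendices contain the percolation lemmas and the de-Poissonization step.

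## 2 Background

| Notation | Definition |
|---|---|
| $\mathcal M,\ m,\ g$ | data manifold in $\mathbb R^D$, its dimension, its induced metric |
| $\nu,\ \rho$ | sampling measure and its density |
| $p,\ \mu$ | Fermat parameter and time constant |
| $H,\ T,\ U_t$ | unit Poisson process, its passage time, its ball of radius $t$ |
| $B(x,r),\ \omega_m$ | closed Euclidean ball, volume of $B(0,1)$ |
| $\varepsilon=n^{-1/m}$ | scale of the spacing between sample points |
| $\tau=h/\varepsilon,\ \Lambda=h^2/\varepsilon$ | scales of the bandwidth and of the one-step drift, in units of $\varepsilon$ |

### 2.1 Fermat Distances

For a sample $\mathcal X=\{x_1,\dots,x_n\}$, the normalized Fermat distance is
$$\tilde\ell(x,y)=n^{(p-1)/m}\min\sum_i\|z_{i+1}-z_i\|^p,$$
where the minimum is over paths from $x$ to $y$ through points of $\mathcal X$.

Its local model is Euclidean first-passage percolation. Let $H$ be a Poisson process of unit intensity on $\mathbb R^m$. A *path* from $u$ to $v$ is a finite sequence $u=z_0,\dots,z_k=v$ with interior vertices in $H$, and its *cost* is $\mu^{-1}\sum_i|z_{i+1}-z_i|^p$. Let $T(u,v)$ be the least cost. The time constant $\mu=\mu(m,p)$ is chosen so that $T(0,re_1)/r\to1$. Minimizing paths, called *geodesics*, exist almost surely (Howard and Newman, 2001, Proposition 1.1). The function $T(u,\cdot)$ is continuous, and the triangle inequality holds when the intermediate point belongs to $H$. We write
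$$Y(u,v)=T(u,v)-|u-v|,\qquad U_t=\{y:T(0,y)\le t\}.$$
An event holds *with overwhelming probability* (w.o.p.) in a parameter $r$ if it fails with probability $O(r^{-A})$ for every $A$.

**Theorem 2.1** (Howard and Newman, 2001, Theorem 2.1 and (4.3)). *Let $\bar T_r$ be the passage time between the points of $H$ nearest to $0$ and $re_1$. Put $\kappa_1=\min\{1,m/p\}$ and $\kappa_2=1/(4p+3)$. For large $r$ and $0\le u\le cr^{\kappa_2}$,*
$$\mathbb P\big(|\bar T_r-\mathbb E\bar T_r|>u\sqrt r\big)\le Ce^{-cu^{\kappa_1}},\qquad 0\le\mathbb E\bar T_r-r\le C\sqrt r\,(\log r)^{1/\kappa_1}.$$

**Definition 2.2.** The *fluctuation exponent* $\chi=\chi(m,p)$ is the infimum of those $\gamma>0$ for which $|Y(0,re_1)|\le r^\gamma$ w.o.p.

This agrees with the usual definition through the standard deviation.

**Proposition 2.3.** *We have $\chi\le1/2$. If $\chi>0$, then $\chi=\limsup_{r\to\infty}\log\operatorname{sd}(T(0,re_1))/\log r$.*

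*Proof.* See Appendices A and C. ∎

### 2.2 Discrete Laplace Operators

For $x,y\in\mathcal X$ write $y\sim x$ if $\tilde\ell(x,y)\le\mu h$, and let $d(x)=\#\{y:y\sim x\}$. For $s\in\mathbb R$ define
$$\Delta^{n,h}_sf(x)=\frac{2(m+2)}{h^2}\cdot\frac{\sum_{y\sim x}d(y)^{s/2-1}\,(f(x)-f(y))}{\sum_{y\sim x}d(y)^{s/2-1}}.$$
These are the normalized Fermat Laplacians of García Trillos et al. (2023), with their indicator kernel. We put $\mu$ in the threshold so that it does not appear in the limit. The case $s=2$ is the random walk Laplacian.

### 2.3 Continuum Laplace Operators

With $\alpha=2(p-1)/m$, the corresponding continuum operator is
$$\Delta_{s,p}f=-\rho^\alpha\big[\Delta_gf+(p(s-1)+1+\alpha)\,g(\nabla\log\rho,\nabla f)\big].$$
We will work in the metric $\hat g=\rho^{2/m}g$, whose volume measure is $\nu$. Put $\zeta=\rho^{p/m}$. Since $\Delta_{\hat g}=\rho^{-2/m}\big[\Delta_g+\frac{m-2}m\nabla\log\rho\cdot\nabla\big]$,
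$$\Delta_{s,p}f=-\zeta^2\big[\Delta_{\hat g}f+(m(s-1)+2)\,\hat g(\hat\nabla\log\zeta,\hat\nabla f)\big].\tag{1}$$

## 3 Set-up and Main Results

### 3.1 Notation and Assumptions

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, $m\ge2$, $p>1$, and $\rho$ is smooth and positive. The points $x_i$ are i.i.d. with law $\nu$. The bandwidth satisfies $h\to0$ and $nh^m\to\infty$, and $n$ is large. Note that $\Lambda^m=nh^{2m}$.

Constants $c,C$ may depend on $\mathcal M,\rho,p$ and fixed exponents. We write $\mathcal O(u)$ for a random variable whose $L^q$ norm is at most $C_qu$ for every finite $q$.

The pointwise error is
$$\operatorname{Err}(f)=\Delta_2^{n,h}f(x_1)-\Delta_{2,p}f(x_1).$$
Thus $\mathbb E\operatorname{Err}(f)^2$ is also the expected mean square error over the sample. Finally, set
$$\theta(\gamma)=\max\Big\{0,\frac{(m+3)\gamma-(m-1)}4\Big\},\qquad\theta=\theta(\chi),\qquad a_c=\frac{1-\theta}{(2-\theta)\,m}.$$

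### 3.2 Statements of Main Results

**Theorem 3.1** (Pointwise Consistency). *Let $\gamma\in(\chi,1)$ with $\gamma\ne\frac{m-1}{m+3}$, and suppose $nh^{2m}\ge1$. Then*
$$\sup_{\|f\|_{C^3}\le1}|\operatorname{Err}(f)|=\mathcal O(\mathcal E),\qquad\mathcal E=\frac{\tau^{\theta(\gamma)}}\Lambda+\mathcal R,\qquad\mathcal R=\Lambda^{\gamma-1}+\tau^{-(1-\gamma)/2}+h.$$

**Theorem 3.2** (Lower Bound). *For every smooth nonconstant $f$ there is $c>0$ such that, for all large $n$,*
$$\mathbb P\Big(|\operatorname{Err}(f)|\ge\frac c{n^{1/m}h^2}\Big)\ge c.$$

The next theorem is our main result.

**Theorem 3.3** (Critical Bandwidth). *Let $f$ be smooth and nonconstant.*

*(a) Suppose $m\ge6$, or more generally $\chi<\frac{m-1}{m+3}$. Then $\operatorname{Err}(f)\to0$ in probability if and only if $nh^{2m}\to\infty$. In that case the convergence holds in every $L^q$, $q<\infty$.*

*(b) Let $m\ge2$ and $h=n^{-a}$ with $0<a<1/m$. If $a<a_c$, then $\mathbb E\operatorname{Err}(f)^2\to0$. If $a>a_c$, then $\limsup_n\mathbb E\operatorname{Err}(f)^2=\infty$.*

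**Remark 3.4.** The bound $\chi\le1/2$ gives the following values.

| $m$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Fermat exponent $a_c$ | in $[\frac5{26},\frac14]$ | in $[\frac17,\frac16]$ | in $[\frac7{60},\frac18]$ | $\frac1{2m}$ |
| Euclidean exponent | $\frac14$ | $\frac15$ | $\frac16$ | $\frac1{m+2}$ |

Kardar–Parisi–Zhang theory predicts $\chi=1/3$ for $m=2$ and $\chi<1/3$ for $m\ge3$. These values would give $a_c=5/22$ on surfaces and would extend part (a) to all $m\ge3$. We do not use them.

**Theorem 3.5** (Normalizations and Diffusions). *Let $s\in\mathbb R$ and $h=n^{-a}$ with $0<a<a_c$. There is $\kappa>0$ such that, w.o.p. in $n$, for all smooth $f$ and all $S>0$,*
$$\max_{x\in\mathcal X}|\Delta_s^{n,h}f(x)-\Delta_{s,p}f(x)|\le Cn^{-\kappa}\|f\|_{C^3},$$
$$\max_{x\in\mathcal X,\ 0\le\sigma\le S}\big|e^{-\sigma\Delta_s^{n,h}}f(x)-e^{-\sigma\Delta_{s,p}}f(x)\big|\le C_{f,S}\,n^{-\kappa}.$$

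## 4 Fermat Balls for a Homogeneous Poisson Process

Let $b_t=|U_t|^{-1}\int_{U_t}y\,dy$ be the barycenter of $U_t$, and let $V(t)=\mathbb E|U_t|$.

**Theorem 4.1** (Barycenter of a Fermat Ball).

*(a) For $\gamma$ as in Theorem 3.1 and large $t$, we have $b_t=\mathcal O(t^{\theta(\gamma)})$ and $|U_t|=V(t)+\mathcal O(t^{m-1+\theta(\gamma)})$.*

*(b) Suppose $\theta>0$. For every $\kappa\in(0,1)$ there is a sequence $t_i\to\infty$ such that $\|b_t\|_{L^2}\ge t^{\theta-\kappa}$ whenever $|t-t_i|\le t_i^{1-\kappa}$.*

### 4.1 Background and Outline for Proof of Theorem 4.1

Fix $\gamma\in(\chi,1)$. The proof rests on three lemmas.

1. Lemma 4.2: beyond a random radius with finite moments, geodesics leaving a point are nearly straight.
2. Lemma 4.3: along any ray, the edge of $U_t$ has thickness of order one.
3. Lemma 4.4: resampling a narrow sector moves the edge only in nearby directions.

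**Lemma 4.2** (Regularity Radius). *There are constants $C_0,k_0$, with $C_0k_0^\gamma\le k_0/10$, and a stationary random field $K(x)\ge k_0$ with $K(0)=\mathcal O(1)$, such that the following hold whenever $k\ge K(x)$.*

*(a) For $u,v\in B(x,k)$, both $|Y(u,v)|$ and $\operatorname{dist}(u,H)$ are at most $C_0k^\gamma$. So is the length of any geodesic edge with an endpoint in $B(x,k)$.*

*(b) Let $z$ be a vertex of a geodesic from $x$ to $y$ with $|z-x|\ge k$. Then $|y-x|\ge|z-x|/2$, and the angle between $z-x$ and $y-x$ is at most $C|z-x|^{-(1-\gamma)/2}$.*

*(c) If $|x'-x|\le k$ and $x'$ is within $k^{(1+\gamma)/2}$ of a line through $x$ and $y$, then $|Y(x',y)-Y(x,y)|\le Ck^\gamma$.*

*(d) Deleting $H\cap B(x,2k)$ increases $T(x,y)$ by at most $Ck^p$, for every $y$.*

*Proof.* See Appendix A. ∎

For a unit vector $e$ and $j\in\{m-1,m,m+1\}$, define
$$G_j(e,t)=\int_0^\infty\mathbf 1\{T(0,re)\le t\}\,r^j\,dr.$$

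**Lemma 4.3** (The Edge of the Ball). *Uniformly in $e$, $t\ge1$ and $|w|\le t/2$,*
$$G_j(e,t+w)-G_j(e,t)=t^j\big[w+\mathcal O(1+|w|^\gamma+w^2/t)\big],\tag2$$
$$G_j(e,t)=\frac{t^{j+1}}{j+1}-t^j\big[Y(0,te)+\mathcal O(t^{\gamma^2})\big].\tag3$$
*Moreover, there is $Z=Z(e,t)=\mathcal O(1)$ such that, for all $w\ge0$ simultaneously,*
$$G_j(e,t+w)-G_j(e,t-w)\le C(Z+w)(t+Z+w)^j.\tag4$$

*Proof.* See Appendix B. ∎

For $r=1,2,4,\dots$, put $\phi_r=r^{-(1-\gamma)/2}$. Cut the annulus $\{r<|z|\le2r\}$ into at most $C\phi_r^{-(m-1)}$ sectors of angular diameter at most $\phi_r$. These are the *blocks of scale $r$*. We count $B(0,1)$ as one more block of scale $1$. Choose a direction $e_Q$ in each block $Q$. A superscript $Q$ means that $H\cap Q$ has been resampled independently.

**Lemma 4.4** (Influence of a Block). *For a block $Q$ of scale $r$, $t\ge1$, and any finite $q,A$,*
$$\|G_j(e,t)-G_j^Q(e,t)\|_{L^q}\le C_{q,A}\,t^j\Big(r^\gamma\,\mathbf 1\{r\le2t,\ |e-e_Q|\le C\phi_r\}+r^{-A}\Big).$$

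*Proof.* Put $K^*=\max\{K(0),K^Q(0)\}$ and $W=\sup_y|T(0,y)-T^Q(0,y)|$. By (4), the difference is at most $C(Z+W)(t+Z+W)^j$.

On $\{K^*>r\}$ the two configurations agree outside $B(0,2K^*)$, so $W\le C(K^*)^p$ by Lemma 4.2(d). By Hölder's inequality, this event contributes at most $Ct^jr^{-A}$.

On $\{K^*\le r\}$ we have $W\le Cr^\gamma$. Indeed, Lemma 4.2(a) handles $|y|\le2r$. For other $y$, take a geodesic from $0$ to $y$, and let $v$ be the vertex following its last vertex in $B(0,2r)$. Then $|v|\le3r$, and the rest of the geodesic avoids $Q$. Hence
$$T^Q(0,y)\le T^Q(0,v)+T(v,y)\le T(0,y)+Cr^\gamma,$$
and the reverse bound follows by symmetry.

On the same event the difference vanishes in two cases. If $|e-e_Q|>C\phi_r$, then by Lemma 4.2(b) no geodesic from $0$ to a point of the ray through $e$ has a vertex in $Q$, in either configuration. If $r>2t$, then reaching $Q$ costs more than $t$ in both configurations. ∎

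*Proof of Theorem 4.1.* Reveal the blocks one at a time. The martingale increment of a functional $F$ at $Q$ is a conditional expectation of $F-F^Q$. Burkholder's inequality for $q\ge2$, and orthogonality of increments, therefore give
$$\|F-\mathbb EF\|_{L^q}^2\le C_q\sum_Q\|F-F^Q\|_{L^q}^2,\qquad|\operatorname{Cov}(F,\tilde F)|\le\sum_Q\|F-F^Q\|_{L^2}\|\tilde F-\tilde F^Q\|_{L^2}.\tag5$$

(a) Let $F=\int_{S^{m-1}}\psi(e)G_j(e,t)\,de$ with $|\psi|\le1$. Integrating Lemma 4.4 over $e$ and using (5),
$$\|F-\mathbb EF\|_{L^q}^2\le Ct^{2j}\Big(1+\sum_{r\le2t}\phi_r^{-(m-1)}\big(r^\gamma\phi_r^{m-1}\big)^2\Big)\le Ct^{2j+2\theta(\gamma)}.$$
Here the sum is dyadic, and its terms are $r^{((m+3)\gamma-(m-1))/2}$.

Apply this to $|U_t|=\int G_{m-1}\,de$ and to $\int_{U_t}y\,dy=\int e\,G_m\,de$. The second has mean zero by symmetry. If $K(0)\le t$, then $B(0,t/2)\subset U_t\subset B(0,2t)$. Otherwise $U_t\subset B(0,2K(0))$, and this event is negligible in every $L^q$. This proves (a).

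(b) Choose $0<\delta<\kappa/(2m)$, and then $\gamma\in(\chi,1-\delta)$ with $(1-\delta)\gamma<\chi$. By Proposition 2.3 there are $t_i\to\infty$ with $\operatorname{sd}(T(0,t_ie_1))=t_i^{\chi+o(1)}$. For $|t-t_i|\le t_i^{1-\kappa}$, put
$$k=t^{1-\delta},\qquad\phi=k^{(1+\gamma)/2}/t,\qquad\sigma=\operatorname{sd}(T(0,te_1)).$$
Lemma 4.2(c), used with $\max\{k,K(te)\}$, shows that $Y(0,t_ie)$ and $Y(0,te')$ both equal $Y(0,te)+\mathcal O(k^\gamma)$ when $|e-e'|\le\phi$. In particular $\sigma=t^{\chi+o(1)}\gg k^\gamma\ge t^{\gamma^2}$.

The covariance $\Gamma(e,e')=t^{-2m}\operatorname{Cov}(G_m(e,t),G_m(e',t))$ has three properties.

- If $|e-e'|\le\phi$, then $\Gamma\ge\sigma^2/2$, by (3).
- Always $\Gamma\ge0$. Each $G_m(e,t)$ increases when points are added to $H$, so the Harris–FKG inequality applies (Last and Penrose, 2017, Theorem 20.4).
- If $e\cdot e'<0$, then $\Gamma\le C$. This follows from (5) and Lemma 4.4, because for large $r$ the two directions cannot both be within $C\phi_r$ of $e_Q$.

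Consequently
$$t^{-2m}\,\mathbb E\Big|\int_{U_t}y\,dy\Big|^2=\iint(e\cdot e')\,\Gamma(e,e')\,de\,de'\ge c\sigma^2\phi^{m-1}-C\ge t^{2\theta-(m-1)\delta-o(1)}-C.$$
Decreasing $\delta$ at the outset, we may assume $(m-1)\delta<\theta$. The bounds on $U_t$ from part (a) now give (b), after discarding finitely many $t_i$. ∎

## 5 Pointwise Limits of Graph Laplace Operators

### 5.1 Technical Results for Fermat Balls on the Manifold

In Sections 5.1 and 5.2 we assume $\Lambda\ge1$ and condition on $x_1=x$. All estimates are uniform in $x$. Put $t=t(x)=\zeta(x)\tau$. Then $\varepsilon t=\zeta(x)h$, $ht\asymp\Lambda$ and $t\ge cn^{1/(2m)}$.

We first construct a chart in which the sample is exactly uniform. Let $J(u)=1+O(|u|^2)$ be the volume density in $\hat g$-normal coordinates at $x$, and set
$$\Theta(u)=\Big(\int_0^{u_1}J(v,u_2,\dots,u_m)\,dv,\ u_2,\dots,u_m\Big),\qquad\Psi=\exp^{\hat g}_x\circ\,\Theta^{-1}.$$
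We have $\det D\Theta=J$ and $D\Theta=I+O(|u|^2)$. Hence $\Psi$ carries Lebesgue measure to $\nu$, satisfies $\Psi^*\hat g=I+O(|u|^2)$, and agrees with normal coordinates to second order. Let $\beta=\nabla\log(\zeta\circ\Psi)(0)$.

Expanding about the midpoint of $z,z'\in B(0,4t)$ gives
$$c^*(z,z'):=\frac{\zeta(x)}{\mu\varepsilon^p}\|\Psi(\varepsilon z)-\Psi(\varepsilon z')\|^p=\frac{|z-z'|^p}\mu\Big(1-\varepsilon\beta\cdot\frac{z+z'}2+O(h^2)\Big).\tag6$$

We work in the *Poisson model*, in which the sample points other than $x$ in the chart $\Psi(\varepsilon B(0,4t))$ are the images of $H\cap B(0,4t)$. Appendix D transfers the estimates to the i.i.d. sample. Let $T^*(y)$ be the least $c^*$-cost of a path from $0$ to $y$ inside $B(0,4t)$, and let
$$U^*=\{y\in B(0,4t):T^*(y)\le t\}.$$
On the event $E=\{U^*\subset B(0,2t)\}$, the neighbors of $x$ are exactly $x$ and the images of $H\cap U^*$. To see this, note that a path of normalized cost at most $\mu h$ could leave the chart only through an edge of length at least $ch$. Such an edge alone costs at least $ch\tau^{p-1}>\mu h$.

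The next lemma is a pathwise version of the second order expansion of the continuum Fermat distance in García Trillos et al. (2023). It compares two random balls built on the same points, so their common fluctuation does not enter the error.

**Lemma 5.1** (Comparison with the Flat Ball). *Put*
$$w_\pm(e)=\tfrac12\varepsilon t^2\,\beta\cdot e\pm C\Lambda\big(\tau^{-(1-\gamma)/2}+h\big).$$
*On $\{K(0)\le t\}$ we have $B(0,t/2)\subset U^*\subset B(0,2t)$, and*
$$\{re:T(0,re)\le t+w_-(e)\}\subset U^*\subset\{re:T(0,re)\le t+w_+(e)\}.$$

*Proof.* By (6), $T^*(y)\ge(1-Ch)T(0,y)$. If $|y|\le2t$, then the flat geodesic stays in $B(0,4t)$ by Lemma 4.2(b), so also $T^*(y)\le(1+Ch)T(0,y)$. With Lemma 4.2(a), this proves the first claim. It also reduces the second to points $y=|y|e$ with $\big||y|-t\big|\le C(t^\gamma+ht)$.

For such $y$, let $\pi_0$ and $\pi^*$ be optimal for $T$ and $T^*$. Write $T(\pi)$ and $T^*(\pi)$ for the two costs of a path, and set
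$$\Xi=t^\gamma+T(\pi^*)-T(\pi_0)\in[t^\gamma,Ct].$$
Let $\pi=(z_i)$ be either path, and let $\sigma_i$ be its flat cost up to $z_i$. Then $T(\pi)=|y|+O(\Xi)$, and Lemma 4.2(a) gives
$$|z_i|\le\sigma_i+C\Xi,\qquad|y-z_i|\le|y|-\sigma_i+C\Xi.$$
The second inequality implies $z_i\cdot e\ge\sigma_i-C\Xi$. Together with the first, it gives $|z_i-\sigma_ie|\le C\sqrt{t\Xi}$. Therefore
$$\sum_i(\sigma_{i+1}-\sigma_i)\frac{z_i+z_{i+1}}2=\frac e2\sum_i(\sigma_{i+1}^2-\sigma_i^2)+O(t\sqrt{t\Xi})=\frac{|y|^2}2e+O(t\sqrt{t\Xi}).$$
Summing (6) along $\pi$,
$$T^*(\pi)=T(\pi)-\tfrac12\varepsilon|y|^2\beta\cdot e+O\big(h\sqrt{t\Xi}+h^2t\big).\tag7$$
Since $T^*(\pi^*)\le T^*(\pi_0)$, we get $\Xi\le t^\gamma+C(h\sqrt{t\Xi}+h^2t)$, and hence $\Xi\le C(t^\gamma+h^2t)$.

Now use (7) with $\pi_0$ for an upper bound on $T^*(y)$, and with $\pi^*$ for a lower bound. Replacing $|y|^2$ by $t^2$ costs $O(h(t^\gamma+ht))$. We obtain
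$$T^*(y)=T(0,y)-\tfrac12\varepsilon t^2\beta\cdot e+O\big(ht\,(t^{-(1-\gamma)/2}+h)\big).\qquad∎$$

The set $U^*$ depends on the points it contains. Nevertheless, sums over these points are close to the corresponding integrals.

**Lemma 5.2.** *For deterministic $\psi$ with $|\psi|\le1$, we have $\sum_{z\in H\cap U^*}\psi(z)=\int_{U^*}\psi+\mathcal O(t^{m/2})$.*

*Proof.* Every vertex of a path of $c^*$-cost at most $t$ lies in $U^*$. It follows that, for closed $A$, the inclusion $U^*\subset A$ holds for $H$ if and only if it holds for $H\cap A$. Thus $U^*$ is a stopping set.

The strong Markov property states that, given $U^*$ and $H\cap U^*$, the process $H\setminus U^*$ is Poisson with unit intensity on the complement of $U^*$ (Rozanov, 1982; Last et al., 2023, Appendix A). For bounded $\varphi$ supported in $B(0,4t)$, the variable $\exp\big(\sum_H\varphi-\int(e^\varphi-1)\big)$ has mean one. Its factor from outside $U^*$ has conditional mean one, so
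$$\mathbb E\exp\Big(\sum_{H\cap U^*}\varphi-\int_{U^*}(e^\varphi-1)\Big)=1.$$
Take $\varphi=\pm t^{-m/2}\psi$ on $B(0,4t)$. Then $\int_{U^*}(e^\varphi-1-\varphi)\le C$, so the normalized difference has a bounded exponential moment. ∎

### 5.2 Discrete to Continuum Convergence

**Proposition 5.3** (Expansion of the Laplacian). *In the Poisson model, for $\|f\|_{C^3}\le1$ and $F=f\circ\Psi$,*
$$\Delta_2^{n,h}f(x)=\Delta_{2,p}f(x)-\frac{2(m+2)}\Lambda\,\nabla F(0)\cdot b_t+\mathcal O(\mathcal R).$$
*A single random variable bounds the remainder for all $f$.*

*Proof.* Events that fail with probability $O(t^{-A})$ for every $A$ may be assumed to hold, since all quantities involved have moments polynomial in $t$. We therefore assume $K(0)\le t$ and, by Lemmas 5.1 and 5.2, that $d(x)\ge ct^m$.

Let $S_i=\sum_{z\in H\cap U^*}z^{\otimes i}$ for $i=0,1,2$. Since $|w_\pm|\le C\Lambda$, Lemma 5.1 and (2) give
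$$\int_0^\infty\mathbf 1\{re\in U^*\}\,r^j\,dr=G_j(e,t)+t^j\big[\tfrac12\varepsilon t^2\beta\cdot e+\mathcal O(\Lambda\mathcal R)\big].$$
Integrate against $e^{\otimes i}$ with $j=m-1+i$, and apply Lemma 5.2. Because $t^{m/2}\le t^{m-1}\Lambda\mathcal R$,
$$S_i=\int_{U_t}z^{\otimes i}dz+t^{m-1+i}\Big[\tfrac12\varepsilon t^2\int_{S^{m-1}}(\beta\cdot e)\,e^{\otimes i}de+\mathcal O(\Lambda\mathcal R)\Big].$$
The spherical integral vanishes for $i=0,2$ and equals $\omega_m\beta$ for $i=1$. Also, $U_t$ lies between the balls of radii $t\pm Ct^\gamma$. Since $d(x)=S_0+1$ and $|b_t|\le2t$, we obtain
$$\begin{aligned}d(x)&=|U_t|+\mathcal O(t^mh\mathcal R),\\ S_1/d(x)&=b_t+\tfrac12\varepsilon t^2\beta+\mathcal O(\Lambda\mathcal R),\\ S_2/d(x)&=\tfrac{t^2}{m+2}\big(I+\mathcal O(\mathcal R)\big).\end{aligned}\tag8$$
Taylor's formula gives
$$\Delta_2^{n,h}f(x)=-\frac{2(m+2)}{h^2}\Big[\varepsilon\nabla F(0)\cdot\frac{S_1}{d(x)}+\frac{\varepsilon^2}2D^2F(0):\frac{S_2}{d(x)}+O(h^3)\Big].$$
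Substitute (8) and $\varepsilon t=\zeta(x)h$. The deterministic terms add up to $-\zeta(x)^2[\Delta F(0)+(m+2)\beta\cdot\nabla F(0)]$, which equals $\Delta_{2,p}f(x)$ by (1). ∎

*Proof of Theorem 3.1.* Combine Proposition 5.3, Theorem 4.1(a) and Lemma D.1, and integrate over $x$. ∎

### 5.3 Failure of Consistency

The obstruction behind Theorem 3.2 is local. A positive fraction of the sample points reach all their neighbors through a single one. Such a point can be moved a distance of order $\varepsilon$ without changing its neighborhood in the graph.

*Proof of Theorem 3.2.* Choose an open set $O\subset\mathcal M$ on which $|\nabla f|\ge c$, with a smooth $g$-orthonormal frame such that $e_2=\nabla f/|\nabla f|$. Near $y\in O$, use the coordinates $z\mapsto\exp^g_y(\varepsilon z)$ and measure ambient lengths in units of $\varepsilon$. On bounded sets of $z$, these lengths converge uniformly to Euclidean ones.

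Fix a large integer $N$. Let $P$ consist of the points $-e_1,\dots,-Ne_1$ and a finite $1$-net of the sphere $\{|z|=N\}$. Then fix a small $\delta>0$. Put $\mathcal X'=\{x_2,\dots,x_n\}$. Call $y\in\mathcal X'\cap O$ a *tip* if the other points of $\mathcal X'$ in $\{|z|\le2N\}$ consist of exactly one point in each ball $B(w,\delta)$, $w\in P$. Each of these finitely many regions has $\nu$-measure of order $1/n$. Hence each point of $\mathcal X'$ is a tip with probability at least $c$.

Let $y$ be a tip, and suppose $x_1=x$ has coordinates in $B(e_1,\delta)$. We claim that an optimal path from $x$ of normalized cost at most $\mu h$ must begin with the edge $xy$. Consider instead a first edge $xu$ with $u\ne y$, and compare sums of $p$-th powers of lengths.

- Suppose $u$ is near $-je_1$. Up to errors that vanish as $\delta\to0$ and $n\to\infty$, the edge costs $(j+1)^p$, while the path through $y$ costs $j+1$.
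- Suppose $u$ is near the sphere. The edge costs at least $(N-2)^p$. Following the chain and then a great circle reaches $u$ at cost at most $C_1N$, with $C_1$ independent of $N$.
- Otherwise let $\ell\ge3N/2$ be the distance from $y$ to $u$. The bound on the cost forces $\varepsilon\ell=o(1)$, so $u-y$ is asymptotically tangent to $\mathcal M$. Some sample point near the sphere is therefore within $\ell-N+2$ of $u$. The path through it costs at most $C_1N+(\ell-N+2)^p$. The edge costs at least $(\ell-2)^p\ge(N-4)^p+(\ell-N+2)^p$.

Since $p>1$, the edge is strictly more expensive in each case, which proves the claim.

Given $\mathcal X'$, the set of neighbors of $x$ in $\mathcal X'$ thus depends only on $\|x-y\|$. It contains $y$, because $\tau\to\infty$. Hence
$$\Delta_2^{n,h}f(x)=\frac{2(m+2)}{h^2}\,\frac{d-1}d\,\big(f(x)-\bar f\big),$$
where $d\ge2$ and the average $\bar f$ over these neighbors depend on $x$ only through $\|x-y\|$.

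Use $(\|x-y\|/\varepsilon,z_2,\dots,z_m)$ as coordinates near $e_1$. Let $I_y$ be a cube of small fixed side in these coordinates, contained in $B(e_1,\delta)$. Along a $z_2$-line, $d$ and $\bar f$ are constant, the derivative of $f$ is at least $c\varepsilon$, and that of $\Delta_{2,p}f$ is $O(\varepsilon)$. The error therefore has derivative at least $c\varepsilon/h^2=c/\Lambda$. So its absolute value exceeds $c'/\Lambda$ on a subset of $I_y$ of $\nu$-measure at least $c'/n$.

The sets $I_y$ are disjoint, since $y$ is the unique point of $\mathcal X'$ nearest to any point of $I_y$. The expected number of tips is at least $c(n-1)$, and $x_1$ is independent of $\mathcal X'$. This proves the theorem. ∎

*Proof of Theorem 3.3.* (a) If $m\ge6$, then $\chi\le\frac12<\frac{m-1}{m+3}$. Choose $\gamma\in(\chi,\frac{m-1}{m+3})$, so that $\theta(\gamma)=0$. If $\Lambda\to\infty$, then $\mathcal E\to0$ in Theorem 3.1. If $\Lambda$ is bounded along a subsequence, then Theorem 3.2 rules out convergence in probability.

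(b) We have $\tau^\theta/\Lambda=n^{(2-\theta)(a-a_c)}$ and $a_c\le1/(2m)$. If $a<a_c$, apply Theorem 3.1 with $\gamma$ close to $\chi$. If $a>1/(2m)$, apply Theorem 3.2.

It remains to treat $a_c<a\le1/(2m)$, which requires $\theta>0$. Choose $\kappa>0$ so small that $\tau^{\theta-(m+2)\kappa/2}/\Lambda\to\infty$, and take $t_i$ from Theorem 4.1(b). Fix $x_0$ with $\nabla f(x_0)\ne0$. Consecutive values of $n^{1/m-a}$ differ by $o(1)$, so there are sample sizes $n_i$ for which $|t(x_0)-t_i|\le1$. Then $|t(x)-t_i|\le t_i^{1-\kappa}$ for all $x$ within $c\tau^{-\kappa}$ of $x_0$.

By isotropy, $\mathbb E(\nabla F(0)\cdot b_t)^2=|\nabla F(0)|^2\,\mathbb E|b_t|^2/m$. Since $\mathcal R$ is bounded, Proposition 5.3 and Lemma D.1 give, along $n_i$,
$$\mathbb E\operatorname{Err}(f)^2\ge c\,\tau^{-m\kappa}\,\frac{\tau^{2\theta-2\kappa}}{\Lambda^2}\to\infty.\qquad∎$$

### 5.4 Extensions and Discussion

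General normalizations require ratios of neighboring degrees to accuracy $o(h)$. The volume estimate in Theorem 4.1 provides this accuracy throughout the range $a<a_c$.

*Proof of Theorem 3.5.* Choose $\gamma$ and $\kappa>0$ with $\mathcal E\le Cn^{-2\kappa}$. Combine (8), Theorems 3.1 and 4.1(a), and Lemma D.1 with Markov's inequality and a union bound. W.o.p., the first assertion holds for $s=2$, and at every $x\in\mathcal X$,
$$d(x)=V(t(x))+O(t^mhn^{-\kappa}),\qquad\frac{S_2}{d(x)}=\frac{t^2}{m+2}\big(I+O(n^{-\kappa})\big).$$

For a neighbor $y=\Psi(\varepsilon z)$ of $x$, the difference $w=t(y)-t(x)$ equals $t(\varepsilon\beta\cdot z+O(h^2))$. Taking expectations in (2) and (3),
$$V(t+w)-V(t)=m\omega_mt^{m-1}\big(w+O(\Lambda\mathcal R)\big),\qquad V(t)=\omega_mt^m\big(1+O(t^{\gamma-1})\big).$$
Therefore
$$\big(d(y)/d(x)\big)^{s/2-1}=1+m(s/2-1)\,\varepsilon\beta\cdot z+O(hn^{-\kappa}).$$
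Insert these weights in the definition of $\Delta^{n,h}_s$, and use $f(y)-f(x)=\varepsilon\nabla F(0)\cdot z+O(h^2)$ for $\|f\|_{C^3}\le1$. The average weight is $1+O(h)$, so
$$\Delta_s^{n,h}f(x)=\Delta_2^{n,h}f(x)-m(s-2)\,\zeta(x)^2\,\beta\cdot\nabla F(0)+O(n^{-\kappa}).$$
By (1), this is the first assertion.

For the second, note that $e^{-\sigma\Delta_s^{n,h}}$ is a stochastic matrix, hence a contraction in the maximum norm. The function $u_\sigma=e^{-\sigma\Delta_{s,p}}f$ is bounded in $C^3$ for $\sigma\le S$. By Duhamel's formula, the difference of the two flows is at most $\int_0^S\max_{\mathcal X}|(\Delta_s^{n,h}-\Delta_{s,p})u_\sigma|\,d\sigma$. ∎

**Remark 5.4.** One step of the random walk should have a drift of order $h^2$. In a Euclidean graph, the noise in the mean step is $h/\sqrt{nh^m}$. In a Fermat graph, all paths from $x$ start through the same few points, and these displace the whole neighborhood by order $n^{-1/m}$, however many neighbors there are. Theorem 4.1 shows that larger scales add only a constant factor to this displacement when $\chi<\frac{m-1}{m+3}$. They dominate it, along a sequence of radii, when $\chi>\frac{m-1}{m+3}$.

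## 6 Conclusions and Future Work

Fermat graph Laplacians are pointwise consistent, but their threshold differs from the Euclidean one. Degrees much larger than $\sqrt n$ are necessary in every dimension $m\ge2$ and sufficient for $m\ge6$. In all dimensions, the critical bandwidth exponent is determined by the fluctuation exponent of first-passage percolation.

We do not claim that the rate in Theorem 3.1 is optimal away from the threshold. It would be of interest to find the optimal rate, to decide whether $b_t$ converges in high dimensions, and to learn whether recentering Fermat neighborhoods can restore consistency on sparser graphs.

## Appendix A. The Regularity Radius

Choose $c_p\in(0,1/4)$ with $2(\frac12+c_p)^p<1$. Then
$$\text{a geodesic edge of length }\ell\text{ has no point of }H\text{ within }c_p\ell\text{ of its midpoint},\tag9$$
since inserting such a point would lower the cost.

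For any $\delta\in(0,1)$, w.o.p. in $k$, we have $\operatorname{dist}(u,H)\le(k+|u|)^\delta$ for all $u$. By (9), geodesic edges with an endpoint in $B(0,7k)$ then have length at most $Ck^\delta$. Moving an endpoint by $O(k^\delta)$ within this ball therefore changes $T$ by $O(k^{p\delta})$, as one sees by replacing the first edge. Together with Theorem 2.1, this proves $\chi\le1/2$.

*Proof of Lemma 4.2.* Call $B(x,k)$ *good* if:

- each of its points is within $k^\gamma$ of $H$; and
- for all $u,v\in B(x,k)$, the least cost of a path from $u$ to $v$ inside $B(x,4k)$ is within $k^\gamma$ of $|u-v|$.

Goodness depends only on $H\cap B(x,4k)$.

*Balls are good w.o.p.* Take $\gamma'\in(\chi,\gamma)$ and $\delta=\gamma'/p$. Consider pairs $u,v$ of lattice points in $B(0,6k)$. If $|u-v|\le k^\delta$, then $|Y(u,v)|\le Ck^{\gamma'}$, using the direct edge. For the other pairs the same bound holds w.o.p., by Definition 2.2 and a union bound. Moving endpoints, we get $|Y|\le k^\gamma$ on all pairs in $B(0,5k)$. A geodesic between points of $B(0,k)$ then stays in $B(0,4k)$. Otherwise its first vertex outside would lie in $B(0,5k)$ and would cost at least $3k-k^\gamma>2k+k^\gamma$ to reach.

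Let $k_0$ be a large power of two. Define $K(x)$ as the least power of two $k\ge k_0$ such that $B(x,2^ik)$ is good for every $i\ge0$. Then $K(0)=\mathcal O(1)$.

(a) We prove the bounds on the larger ball $B(x,3k)$. Goodness at a comparable scale gives the bound on $\operatorname{dist}(u,H)$ and the upper bound on $T(u,v)$. For the lower bound, take a path from $u$ to $v$, and let $\varrho$ be its largest distance from $x$. If $\varrho\le12k$, the path lies in a good ball of radius less than $24k$. If $\varrho>12k$, reaching its farthest vertex costs at least $\varrho-3k-(2\varrho)^\gamma\ge6k\ge|u-v|$. Finally, (9) shows that an edge length satisfies $c_p\ell\le C(k+\ell)^\gamma$, so $\ell\le Ck^\gamma$.

The resulting constant $C_0$ does not depend on $k_0$, which we may now enlarge. Because we used $B(x,3k)$, the bounds in (a) hold at all radii at least $k$ about any center in $B(x,2k)$. The proof of (b) uses only these bounds, so it too applies at such centers.

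(b) Let $x=0$, and let $z'$ come after $z$ on the geodesic. Since $T(0,z)+T(z,z')=T(0,z')$,
$$|z|+|z-z'|-|z'|\le3C_0\max\{|z|,|z'|\}^\gamma.$$
This implies $|z'|\ge|z|/2$. If also $|z'|\le3|z|$, then the angle $\varphi$ between $z$ and $z'$ satisfies
$$2|z||z'|(1-\cos\varphi)=\big(|z-z'|+|z|-|z'|\big)\big(|z-z'|-|z|+|z'|\big)\le C|z|^{1+\gamma}.$$
Starting from $z$, pass repeatedly to the first later vertex of at least twice the norm, or to $y$ if there is none. By (a), each step at most triples the norm. The angles are bounded by a geometric series with sum $C|z|^{-(1-\gamma)/2}$.

(c) If $|x-y|\le7k$, use (a). Otherwise the hypothesis is symmetric in $x,x'$ up to a factor of two, so a one-sided bound suffices. Let $e=(y-x)/|y-x|$ and $\lambda=(x'-x)\cdot e$. Let $z$ be the first vertex of a geodesic from $x$ to $y$ with $|z-x|\ge4k$. Then $z\in H$ and $|z-x|\le5k$. By (b), $(z-x)\cdot e\ge3k$, and $z$ is within $Ck^{(1+\gamma)/2}$ of the line through $x$ and $y$. By Pythagoras' theorem,
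$$|z-x'|=|z-x|-\lambda+O(k^\gamma),\qquad|y-x'|=|y-x|-\lambda+O(k^\gamma).$$
Hence $T(x',y)\le T(x',z)+T(x,y)-T(x,z)\le T(x,y)-\lambda+Ck^\gamma$, as required.

(d) Put $H^\circ=H\setminus B(x,2k)$. By (a),
$$\operatorname{dist}(u,H^\circ)\le4k+c_p|u-x|\quad\text{for all }u.\tag{10}$$
Indeed, if $|u-x|\ge3k$, the point of $H$ nearest to $u$ is within $c_p|u-x|$ and belongs to $H^\circ$. Any other $u$ is within $3k$ of the sphere of radius $3k$.

We show that (10) alone implies (d). If $y\in B(x,2k)$, use the direct edge. Otherwise consider the edge by which a geodesic from $x$ to $y$ leaves $B(x,2k)$ for the last time. By (9) and (10), its length satisfies $c_p\ell\le4k+c_p(2k+\ell/2)$, so $\ell\le Ck$. Jump directly from $x$ to the far end of this edge and continue along the geodesic. The extra cost is at most $Ck^p$. ∎

## Appendix B. The Edge of the Ball

*Proof of Lemma 4.3.* Let $R=\min\{r\ge0:T(0,re)=t\}$ and $Z=K(\lfloor R\rfloor e)$. Lemma 4.2(c), with $x=\lfloor R\rfloor e$ and $y=0$, gives
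$$|T(0,(R+\lambda)e)-t-\lambda|\le C(Z+|\lambda|)^\gamma\qquad\text{for all }\lambda\ge-R.\tag{11}$$

The main point is to show that $Z=\mathcal O(1)$ uniformly in $t$, although $K$ is evaluated at a random location. First, $\mathbb EZ<\infty$ for each $t$. Indeed $R\le2(t+K(0))$, so $\mathbb P(Z>k)\le C(t+k)\,\mathbb P(K(0)>k)$.

Fix a power of two $k>k_0$ and an integer $i\ge0$. Let $T^\circ$ be the passage time after deleting $H\cap B(ie,2k)$. Let $A_i$ be the event that (10) holds at $x=ie$ and that $|T^\circ(ie,0)-t|\le C_2k^p$. This event depends only on $H\setminus B(ie,2k)$.

Suppose $\lfloor R\rfloor=i$ and $Z=k$. Then $A_i$ occurs if $C_2$ is large enough, by (11) and Lemma 4.2(d). Moreover $B(ie,k/2)$ is not good, which is an event depending only on $H\cap B(ie,2k)$. By independence,
$$\mathbb P(Z=k)\le C_Ak^{-A}\sum_i\mathbb P(A_i).$$
On $A_i$ we have $|T(0,ie)-t|\le Ck^p$, because (10) alone implies the bound in Lemma 4.2(d). By (11), at most $C(k^p+Z)$ integers $i$ have this property. Therefore
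$$\mathbb P(Z=k)\le C_Ak^{-A}(k^p+\mathbb EZ).\tag{12}$$
Multiply by $k$ and sum over $k$ larger than a suitable constant. This gives $\mathbb EZ\le C+\frac12\mathbb EZ$. Hence $\mathbb EZ\le2C$, and (12) yields $Z=\mathcal O(1)$.

By (11), for every real $w$, the set $\{r\ge0:T(0,re)\le t+w\}$ lies between the two intervals
$$\big[0,\ R+w\pm C(Z+|w|)^\gamma\big].\tag{13}$$
Taking $\lambda=-R$ in (11) gives $R\le C(t+Z)$ and $R=t+\mathcal O(t^\gamma)$. Integrating $r^j$ over (13) now proves (4). It also gives
$$G_j(e,t+w)-G_j(e,t)=t^j\big(w+\mathcal O(1+|w|^\gamma)\big)\big(1+\mathcal O(t^{\gamma-1}+|w|/t)\big),$$
which implies (2), since $|w|t^{\gamma-1}\le|w|^\gamma$.

Finally, (13) with $w=0$ gives
$$G_j(e,t)=\frac{t^{j+1}}{j+1}+t^j\big[R-t+\mathcal O(1+t^{2\gamma-1})\big],$$
and (11) with $\lambda=t-R$ gives $R-t=-Y(0,te)+\mathcal O(t^{\gamma^2})$. Since $2\gamma-1\le\gamma^2$, this proves (3). ∎

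## Appendix C. The Fluctuation Exponent

*Proof of Proposition 2.3.* The bound $\chi\le1/2$ was proved in Appendix A. Since $|Y(0,re_1)|\le Cr^p$ for $r\ge1$, the limit superior is at most $\chi$. Suppose it is smaller, so that $\operatorname{sd}(T(0,re_1))\le Cr^{\chi-2\kappa}$ for some $\kappa>0$. We will contradict Definition 2.2.

Fix $0<\delta<\min\{1/12,\kappa/(4m)\}$, and let $\gamma\in(\chi,2/3)$ be arbitrary. Given large $r$ and an integer $M\in[r^{\delta\chi},2r^{\delta\chi}]$, set
$$L=Mr,\qquad k=r^{1-\delta},\qquad w=k^{(1+\gamma)/2},\qquad W=CL^{(1+\gamma)/2}.$$
Every large $L$ can be written in this way. We have $Mk^\gamma\le2r^\gamma$, $W/w\le Cr^{2\delta}$, $W^2/r=o(k)$ and $L^\gamma=o(w)$.

For $0\le i\le M$, let $\mathcal N_i$ be a $w/2$-net of the disc of radius $W$ centered at $ire_1$ and orthogonal to $e_1$. Choose it to contain $ire_1$ and to have at most $Cr^{2\delta(m-1)}$ points. W.o.p., $K\le r^\delta$ at all net points.

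*Chains of net points.* Put $\bar Y(r)=\mathbb EY(0,re_1)$. For $u\in\mathcal N_i$ and $v\in\mathcal N_{i+1}$ we have $0\le|u-v|-r\le k$. By isotropy and Lemma 4.2(c), $\mathbb EY(u,v)=\bar Y(r)+O(k^\gamma)$.

Call $i$ *bad* if $|Y(u,v)-\bar Y(r)|>Ck^\gamma$ for some such pair, with $C$ large. By Chebyshev's inequality,
$$M\,\mathbb P(i\text{ is bad})\le Cr^{\delta}\,r^{4\delta(m-1)}\,r^{2\delta-4\kappa}\le r^{-\kappa}.$$
By Lemma 4.2(b), w.o.p. all the relevant geodesics lie in the slab $\{|z\cdot e_1-ir|\le3r\}$. We may therefore define badness using only the points in that slab. Indices in one residue class modulo $7$ are then independent, so the probability of at least $7J$ bad indices is at most $7(2r^{-\kappa})^J$.

Thus w.o.p. there are at most $\log r$ bad indices. At each of them $|Y(u,v)-\bar Y(r)|\le Cr^\gamma$, by Lemma 4.2(a). So w.o.p. every chain $u_i\in\mathcal N_i$ satisfies
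$$\sum_{i<M}Y(u_i,u_{i+1})=M\bar Y(r)+O(r^\gamma\log r).\tag{14}$$

*Comparison with the long geodesic.* By Lemma 4.2(a) and (b), a geodesic from $z_0=0$ to $z_M=Le_1$ stays within $W$ of the axis and has edges of length $O(L^\gamma)$. For $0<i<M$, its first vertex $z_i$ with $z_i\cdot e_1\ge ir$ is therefore within $w$ of some $u_i\in\mathcal N_i$. Take $u_0=z_0$ and $u_M=z_M$. Lemma 4.2(c) gives
$$Y(0,Le_1)\ge\sum_{i<M}Y(z_i,z_{i+1})\ge\sum_{i<M}Y(u_i,u_{i+1})-CMk^\gamma.$$
For an upper bound, concatenate geodesics through the points of $H$ nearest to $ire_1$, $0<i<M$. These points are within $Ck^\gamma$ of $ire_1$, so
$$Y(0,Le_1)\le\sum_{i<M}Y(ire_1,(i+1)re_1)+CMk^\gamma.$$
By (14), w.o.p.
$$|Y(0,Le_1)-M\bar Y(r)|\le Cr^\gamma\log r.\tag{15}$$

*Conclusion.* Since $|Y(0,Le_1)|\le L^\gamma$ w.o.p., (15) gives $|\bar Y(r)|\le CL^\gamma/M\le Cr^{\gamma-\delta\chi/3}$ for all large $r$. Taking expectations in (15) allows us to replace $M\bar Y(r)$ there by $\bar Y(L)$. Hence, w.o.p. in $L$,
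$$|Y(0,Le_1)|\le CL^{\gamma-\delta\chi/3}+CL^{\gamma/(1+\delta\chi)}\log L.$$
The number $\delta$ does not depend on $\gamma$. For $\gamma$ close to $\chi$, both exponents are smaller than $\chi$, which is a contradiction. ∎

## Appendix D. De-Poissonization

Assume $\Lambda\ge1$, and write $\mathbb E_H$ for expectation in the Poisson model of Section 5.1.

**Lemma D.1.** *Let $\Phi\ge0$ be a function of the sample points in the chart at $x$. Then $\mathbb E[\Phi\mid x_1=x]\le C\,\mathbb E_H\Phi$. If $h=n^{-a}$ and $\Phi\le n^C$, then also $\mathbb E[\Phi\mid x_1=x]\ge c\,\mathbb E_H\Phi-o(1)$.*

*Proof.* The chart has $\nu$-measure $\pi\asymp h^m$. In both models, given the number $N$ of points other than $x$ in the chart, these points are i.i.d. with the same law. The likelihood ratio of the i.i.d. model to the Poisson model is therefore
$$\frac{\mathbb P(\operatorname{Poisson}(n(1-\pi))=n-1-N)}{\mathbb P(\operatorname{Poisson}(n)=n-1)}.$$
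By Stirling's formula this ratio is at most $C$, and it is at least $c$ when $|N-n\pi|\le\sqrt n$. By Bernstein's inequality the last event fails with probability at most $2\exp(-c\min\{h^{-m},\sqrt n\})$. ∎

The event $E=\{U^*\subset B(0,2t)\}$ is determined by the points in the chart. By Lemmas 5.1 and D.1, it holds w.o.p. in both models. On $E$, the degree of $x$, the sums $S_i$ and $\Delta_2^{n,h}f(x)$ are functions of these points. Off $E$, they are bounded by a power of $n$. Lemma D.1 therefore transfers all the moment bounds used in Section 5.
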